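\documentclass[twocolumn]{autart}

\usepackage{mathtools}
\usepackage{amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Generic Consistency of the SRIVC Estimator with Exact Prefiltering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Pan, Gonz\'alez, Welsh and Rojas on the generic consistency of the Simplified Refined Instrumental Variable method for Continuous-time systems (SRIVC). The setting is theirs: a stable system, a persistently exciting first-order hold input that is independent of the noise, ergodic data, no aliasing, and at most one overfitted polynomial. The regressor is the one used in their proof, in which the noise-free output is prefiltered exactly. Generic non-singularity then follows from a geometric series and one Gram matrix, and both convergence statements follow from a one-line identity. For the algorithm that interpolates the sampled output instead, we derive the asymptotic error recursion and show by an example that convergence to the true parameters can fail.
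\end{abstract}

\end{frontmatter}

\section{Introduction} \label{sec:intro}

The Simplified Refined Instrumental Variable method for Continuous-time systems (SRIVC)~\cite{Young1980} is a standard tool for fitting continuous-time (CT) transfer functions to sampled data. Its main theoretical support is Theorem~1 of Pan, Gonz\'alez, Welsh and Rojas~\cite{Pan2020}. For an input generated by a first-order hold (FOH), that theorem makes three statements: the normal matrix is generically non-singular, the true parameter is the only converging point, and each iterate tends to it as the sample size grows. Our aim is to prove these statements by a shorter and more elementary route.

The proof in~\cite{Pan2020} adapts the discrete-time (DT) theory of~\cite{Soderstrom1983}. For the first statement, it factorises the normal matrix with Sylvester matrices and writes the entries as spectral integrals. Three lemmas then provide the analyticity of the map from CT to DT parameters, the analyticity of the integrals (by the theorems of Cauchy, Fubini and Osgood), and positive definiteness at the true parameters (by a uniqueness theorem for sampled systems). The second statement takes another factorisation, and the third takes the Jacobian of the iteration. The later analyses for multisine inputs~\cite{Gonzalez2020} and closed-loop data~\cite{Pan2021} reuse this argument, and we know of no shorter one.

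That argument leaves two points open. Firstly, when the denominator is overfitted, the true parameter is not an admissible model, and the filters in the reference matrix can be improper. Secondly, a vanishing Jacobian describes only the iterates that are already near the limit.

The meaning of the filtered output also needs care. The proof in~\cite{Pan2020} merges the prefilter and the true system into a single CT filter acting on the held input. We call this \emph{exact prefiltering}. The algorithm described there interpolates the sampled output before filtering it, and the proof treats the two operations as equal. The same authors later accounted for the difference by requiring it to be small~\cite{Gonzalez2020,Pan2021}; see also their corrigendum~\cite{Pan2022}, whose text was not available to us. We prove the theorem for exact prefiltering. For the interpolated output it is false as stated, as we show by an example.

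Our proof covers all the model orders allowed in~\cite{Pan2020}, for every fixed system and input satisfying the assumptions. Analyticity comes from a geometric series of CT filters, so that no DT parameters or spectral integrals enter. Non-singularity at one point comes from the linear independence of sampled exponentials. The asymptotic iteration is a constant map, which settles the other two statements at once and without differentiation. One further lemma, which says that fast poles can imitate delays, is needed only for an overfitted denominator.

Two of these ideas are classical. Deducing genericity from analyticity and one non-singular point goes back to~\cite{Finigan1974,Soderstrom1983}, and is also the plan in~\cite{Pan2020}. The identity behind the constant map is the usual instrumental variable error formula, as used for DT bootstrap estimators~\cite{Stoica1981,Soderstrom1983}.

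Section~\ref{sec:pre} fixes the notation, and Section~\ref{sec:main} proves the theorem and two corollaries. Section~\ref{sec:ex} gives the example, and Section~\ref{sec:conclusion} concludes. The two lemmas are proved in the Appendix.

\section{Preliminaries} \label{sec:pre}

We take the sampling period as the unit of time, which only rescales the parameters. The true system is $G^*=B^*(p)/A^*(p)$, where $p$ denotes differentiation, $\deg A^*=n^*$, $\deg B^*=m^*$ and $A^*(0)=1$. The model is $B(p)/A(p)$, with
\begin{align*}
A(p)&=a_1p^n+\dots+a_np+1,\\
B(p)&=b_0p^m+\dots+b_m,\\
\theta&=(a_1,\dots,a_n,b_0,\dots,b_m)^\top .
\end{align*}
The true parameter $\theta^*$ is padded with zeros where the model is overfitted. Let $\Theta$ be the open set of $\theta$ for which $A$ has degree $n$ and all its zeros in the open left half-plane. We put $d=n+m$, and write $\mathcal P_d$ for the real polynomials of degree at most $d$.

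For a proper stable $G$, let $[G]$ be its FOH equivalent. This DT filter interpolates a sequence linearly, passes it through $G$ and samples the result. The map $G\mapsto[G]$ is linear and $[1]=1$, but in general $[G_1G_2]\neq[G_1][G_2]$. Let $\rho$ be the ramp response of $G$, i.e.\ the inverse Laplace transform of $G/p^2$, which is zero for $t\le0$. The triangular interpolation kernel is the second difference of the ramp. Hence, with $q^{-1}$ the unit delay,
\begin{equation} \label{eq:foh}
\begin{split}
[G]&=\sum_{k\ge0}g_kq^{-k},\\
g_k&=\rho(k+1)-2\rho(k)+\rho(k-1).
\end{split}
\end{equation}
For a FOH input with samples $u$, the measured output is $y=[G^*]u+v$, where $v$ is the noise. All signals are in their stationary regime.

The SRIVC iteration is $\theta_{j+1}=F_N(\theta_j)$, where
\begin{equation} \label{eq:srivc}
F_N(\theta)=\Big(\frac1N\sum_{k=1}^N\hat\varphi_f\varphi_f^\top\Big)^{-1}\frac1N\sum_{k=1}^N\hat\varphi_fy_f .
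\end{equation}
Here the time argument $k$ is omitted, $y_f=y_f^{(0)}$, and
\begin{align*}
\varphi_f&=\big(-y_f^{(n)},\dots,-y_f^{(1)},u_f^{(m)},\dots,u_f^{(0)}\big)^\top,\\
\hat\varphi_f&=\big(-x_f^{(n)},\dots,-x_f^{(1)},u_f^{(m)},\dots,u_f^{(0)}\big)^\top,
\end{align*}
with $u_f^{(i)}=[p^i/A]u$ and $x_f^{(i)}=[p^iB/A^2]u$. Exact prefiltering means that
\begin{equation} \label{eq:exact}
y_f^{(i)}=[p^iG^*/A]u+[p^i/A]v ,
\end{equation}
which gives the regressor of equations (12) and (16) in~\cite{Pan2020}. An implementation that has only the output samples uses instead
\begin{equation} \label{eq:interp}
y_f^{(i)}=[p^i/A]y .
\end{equation}
We use \eqref{eq:exact} everywhere except in Corollary~\ref{cor:interp} and Section~\ref{sec:ex}. Put
\begin{align*}
M(\theta)&=E\{\hat\varphi_f\varphi_f^\top\},\\
\Theta_0&=\{\theta\in\Theta:\det M(\theta)\neq0\},\\
F(\theta)&=M(\theta)^{-1}E\{\hat\varphi_fy_f\},\qquad\theta\in\Theta_0 .
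\end{align*}

\begin{definition}
For a fixed system and input, $M$ is generically non-singular if $\Theta\setminus\Theta_0$ is a Lebesgue null set.
\end{definition}

\begin{definition}
A converging point is a limit of the asymptotic iteration $\theta_{j+1}=F(\theta_j)$ started in $\Theta_0$. If the iteration leaves $\Theta_0$, it stops, and its last term counts as the limit.
\end{definition}

In particular, every fixed point of $F$ is a converging point.

We use the following standard fact~\cite{Mityagin2020}: a real-analytic function on a connected open subset of $\mathbb R^{d+1}$ either vanishes identically or vanishes only on a null set.

\section{Theoretical Results} \label{sec:main}

The assumptions below are those of~\cite{Pan2020}, in the same order. The polynomials $A_j,B_j$ correspond to $\theta_j$.

\begin{assumption} \label{as1}
$G^*$ is proper and asymptotically stable, and $A^*,B^*$ are coprime.
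\end{assumption}

\begin{assumption} \label{as2}
The sequences $u$ and $v$ are independent and stationary, with finite variance, and $v$ has zero mean.
\end{assumption}

\begin{assumption} \label{as3}
The order of persistent excitation of $u$ is at least $2n+1$. That is, no non-zero polynomial in $q^{-1}$ of degree at most $2n$ annihilates $u$.
\end{assumption}

\begin{assumption} \label{as4}
$n\ge m$, $\theta_j\in\Theta$, and $A_j,B_j$ are coprime.
\end{assumption}

\begin{assumption} \label{as5}
$\min(n-n^*,m-m^*)=0$.
\end{assumption}

\begin{assumption} \label{as6}
The hold that generates the system input is known. Here it is a FOH.
\end{assumption}

\begin{assumption} \label{as7}
The zeros of $A_jA^*$ have imaginary parts in $(-\pi,\pi)$.
\end{assumption}

As in~\cite{Pan2020}, the data are taken to be ergodic: sample averages of products of stably filtered versions of $u$ and $v$ converge almost surely to their expectations. The proof does not use the coprimeness in Assumption~\ref{as4}, and it uses Assumption~\ref{as7} only for $A^*$. Assumptions~\ref{as1}, \ref{as4} and~\ref{as5} give $m\le n^*$, so that
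\begin{equation} \label{eq:deg}
d\le n+n^*\le2n .
\end{equation}

\begin{thm}[Generic consistency] \label{thm:main}
Let Assumptions~\ref{as1}--\ref{as7} hold, with ergodic data. The estimator \eqref{eq:srivc} with the prefiltering \eqref{eq:exact} has these properties.
\begin{enumerate}
\item $M$ is generically non-singular. If $n=n^*$, then also $\theta^*\in\Theta_0$.
\item $F(\theta)=\theta^*$ for all $\theta\in\Theta_0$. Hence $\theta^*$ is the unique converging point.
\item For every $j\ge1$ and every $\theta_j\in\Theta_0$, $\theta_{j+1}\to\theta^*$ almost surely as $N\to\infty$.
\end{enumerate}
\end{thm}

\begin{pf*}{\textit{Proof of Theorem~\ref{thm:main}, Statement 1.}}
Let $\tilde\varphi_f$ be $\varphi_f$ with $v$ set to zero. By Assumption~\ref{as2}, $M=E\{\hat\varphi_f\tilde\varphi_f^\top\}$. To $\eta\in\mathbb R^{d+1}$ we attach the polynomials
\[
\alpha=\eta_1p^n+\dots+\eta_np,\quad
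\beta=\eta_{n+1}p^m+\dots+\eta_{d+1}.
\]

\emph{One non-singular point suffices.} The set $\Theta$ is connected: write $A=\prod_i(1+\tau_ip)$ with $\operatorname{Re}\tau_i>0$, and move all the $\tau_i$ linearly to $1$.

Let $\|G\|$ be the total variation of the impulse response of $G$, viewed as a measure. This norm is submultiplicative. Linear interpolation does not increase the mean square, so
\[
\big|E\{[G_1]u\cdot[G_2]u\}\big|\le\|G_1\|\,\|G_2\|\,E\{u^2\}.
\]
At $\theta+\eta$, each filter in $\hat\varphi_f$ and $\tilde\varphi_f$ is a proper stable filter, affine in $\eta$, times the first or second power of
\[
\frac{A}{A+\alpha}=\sum_{r\ge0}\Big(-\frac\alpha A\Big)^r .
\]
For small $\eta$, this is a power series in $\eta$ that converges absolutely in $\|\cdot\|$. Thus $\det M$ is real-analytic on $\Theta$, and it is enough to find one point where it is non-zero.

\emph{The spans of the two vectors.} By linearity,
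\begin{equation} \label{eq:span}
\begin{split}
\eta^\top\hat\varphi_f&=\big[(A\beta-B\alpha)/A^2\big]u,\\
\eta^\top\tilde\varphi_f&=\big[(A^*\beta-B^*\alpha)/(AA^*)\big]u .
\end{split}
\end{equation}
If $A^*\beta=B^*\alpha$, coprimeness gives $(\alpha,\beta)=c\,(A^*,B^*)$ for a polynomial $c$. Assumption~\ref{as5} makes $c$ constant, and $\alpha(0)=0$ makes it zero. By counting dimensions, the second numerator in \eqref{eq:span} ranges over all of $\mathcal P_d$. Since $\deg A=n$, so does the first whenever $A,B$ are coprime.

\emph{The point.} Put $Q=(A^*)^2$, $\nu=2n^*$ and $l=n-n^*$. Fix an instant $k$ and define
\begin{equation} \label{eq:w}
w_i=\begin{cases}[p^i/Q]u(k),&0\le i<\nu,\\ u(k-i+\nu),&i\ge\nu.\end{cases}
\end{equation}
Let $w=(w_0,\dots,w_d)^\top$. By \eqref{eq:deg} and Lemma~\ref{lem:indep}, the Gram matrix $E\{ww^\top\}$ is non-singular.

Let $\theta_\epsilon$ be the model $A=A^*(1+\epsilon p)^l$, $B=B^*$, which is coprime for small $\epsilon>0$. By \eqref{eq:span}, the entries of $\hat\varphi_f$ and of $\tilde\varphi_f$ at $\theta_\epsilon$ span the spaces
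\[
\Big[\frac{\mathcal P_d}{Q\,(1+\epsilon p)^L}\Big]u(k)
\]
with $L=2l$ and $L=l$ respectively. If $l=0$, then $\theta_\epsilon=\theta^*$ and both spaces contain $w_0,\dots,w_d$. If $l>0$, both contain variables that tend to $w_0,\dots,w_d$ in mean square as $\epsilon\to0$. This is Lemma~\ref{lem:fast}, which applies because $d\le\nu+l$ by~\eqref{eq:deg}.

In either case there are square matrices $S_\epsilon,\tilde S_\epsilon$ with $S_\epsilon\hat\varphi_f\to w$ and $\tilde S_\epsilon\tilde\varphi_f\to w$ in mean square. Therefore
\[
S_\epsilon M(\theta_\epsilon)\tilde S_\epsilon^\top\to E\{ww^\top\},
\]
and $M(\theta_\epsilon)$ is non-singular for small $\epsilon$. \qed
\end{pf*}

\begin{pf*}{\textit{Proof of Theorem~\ref{thm:main}, Statement 2.}}
For every $\theta\in\Theta$, linearity and $A^*G^*=B^*$ give
\[
y_f-\varphi_f^\top\theta^*=\Big[\frac{A^*G^*-B^*}{A}\Big]u+\Big[\frac{A^*}{A}\Big]v=\Big[\frac{A^*}{A}\Big]v .
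\]
The right-hand side has zero mean and is independent of $\hat\varphi_f$. Hence
\begin{equation} \label{eq:key}
E\{\hat\varphi_fy_f\}=M(\theta)\,\theta^*,
\end{equation}
so $F=\theta^*$ on $\Theta_0$. \qed
\end{pf*}

\begin{pf*}{\textit{Proof of Theorem~\ref{thm:main}, Statement 3.}}
By ergodicity and \eqref{eq:key}, the two averages in \eqref{eq:srivc} tend to $M(\theta_j)$ and $M(\theta_j)\theta^*$. Since $M(\theta_j)$ is invertible, $F_N(\theta_j)\to\theta^*$. \qed
\end{pf*}

In Statement~3, as in the proof in~\cite{Pan2020}, $\theta_j$ is held fixed while $N$ grows. The next corollary lets it depend on the data.

\begin{cor} \label{cor:unif}
In the setting of Theorem~\ref{thm:main}, almost surely $F_N\to\theta^*$ uniformly on compact subsets of $\Theta_0$. If $n=n^*$ and $\theta_1\in\Theta_0$, then almost surely all iterates exist for large $N$, and $\sup_{j\ge1}\|\theta_{j+1}-\theta^*\|_2\to0$.
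\end{cor}

\begin{pf*}{\textit{Proof of Corollary~\ref{cor:unif}.}}
On a closed ball in $\Theta$, the poles of all the filters stay in a compact subset of the open left half-plane. The coefficients $g_k$ and their gradients in $\theta$ are therefore $O(r^k)$ uniformly on the ball, for some $r<1$. By the Cauchy--Schwarz inequality, the averages in \eqref{eq:srivc} have Lipschitz constants at most a fixed multiple of
\[
\frac1N\sum_{k=1}^N\sum_{i\ge0}r^i\big(u(k-i)^2+v(k-i)^2\big).
\]
This is almost surely bounded in $N$, because the sample second moments converge. Convergence on a countable dense set thus implies uniform convergence on the ball, and the first claim follows.

For the second claim, apply the first to $\{\theta_1\}\cup U$, where $U\subset\Theta_0$ is a closed ball centred at $\theta^*$. For large $N$, $F_N$ maps this set into $U$. \qed
\end{pf*}

\begin{rem}
If $n>n^*$, then $\theta^*$ lies on the boundary of $\Theta$. The filter $p^n/A^*$ is improper, so no step can be taken from $\theta^*$. This is why the second claim of Corollary~\ref{cor:unif} is restricted to $n=n^*$.
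\end{rem}

We now turn to the interpolated output~\eqref{eq:interp}. We keep $M$ and $\Theta_0$ as above, write the new normal matrix as $M+\Delta$, and denote the new asymptotic iteration by $F^{\rm int}$.

\begin{cor} \label{cor:interp}
Let Assumptions~\ref{as1}--\ref{as7} hold. At every $\theta\in\Theta$ where $M+\Delta$ is non-singular, and in particular where $\|\Delta\|_2<\sigma_{\min}(M)$,
\begin{equation} \label{eq:rec}
F^{\rm int}(\theta)-\theta^*=(M+\Delta)^{-1}\Delta\,(\theta-\theta^*).
\end{equation}
Any fixed point of $F^{\rm int}$ in $\Theta_0$ equals $\theta^*$.
\end{cor}

\begin{pf*}{\textit{Proof of Corollary~\ref{cor:interp}.}}
Under both \eqref{eq:exact} and \eqref{eq:interp}, the residual $y_f-\varphi_f^\top\theta$ equals $y-[B/A]u$. By \eqref{eq:key}, its correlation with $\hat\varphi_f$ is $M(\theta)(\theta^*-\theta)$. Hence
\[
F^{\rm int}(\theta)-\theta=(M+\Delta)^{-1}M\,(\theta^*-\theta),
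\]
which gives both claims. \qed
\end{pf*}

The condition $\|\Delta\|_2<\sigma_{\min}(M)$ is the one imposed in~\cite{Pan2021}, and the equality of the residuals is Remark~5 of~\cite{Pan2020}. By \eqref{eq:rec}, a step reduces a non-zero error whenever $\|\Delta\|_2<\sigma_{\min}(M)/2$.

\section{Counterexample for an Interpolated Output} \label{sec:ex}

Theorem~\ref{thm:main} does not extend to \eqref{eq:interp} without a further hypothesis. Take $n=m=n^*=2$, and let $A^*$ have the zeros $-\mu\pm3\mathrm i$ with $\mu>0$ small. Assumption~\ref{as7} holds near $\theta^*$ because $3<\pi$. Let $B^*$, $u$ and $v$ be arbitrary, subject to the other assumptions. Near $A^*$, write $A=(1+\tau p)(1+\bar\tau p)$ with $\operatorname{Im}\tau>0$.

\begin{prop} \label{prop:ex}
For this system with $\mu$ small enough, $F^{\rm int}$ is defined on a neighbourhood of $\theta^*$ in which every step multiplies $|\tau-\tau^*|$ by at least $1.2$.
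\end{prop}

The proof passes to an equivalent DT problem, in the spirit of~\cite{Gonzalez2023}.

\begin{pf*}{\textit{Proof of Proposition~\ref{prop:ex}.}}
Put $\delta=1-q^{-1}$ and $\kappa=\kappa(\tau)=1/(e^{1/\tau}-1)$, which is non-real near $\tau^*$. Formula \eqref{eq:foh} with $\rho(t)=1-e^{-t/\tau}$ gives
\begin{equation} \label{eq:first}
\Big[\frac{p}{1+\tau p}\Big]=\frac{\delta}{1+\kappa\delta}.
\end{equation}
Let $\tilde A=(1+\kappa\delta)(1+\bar\kappa\delta)$. By partial fractions, $R\mapsto\tilde A\,[R/A]$ is a bijection from $\mathcal P_2$ onto the real polynomials in $\delta$ of degree at most two, and it preserves the constant term. In the same way, $[G^*]=\tilde B^*/\tilde A^*$ with $\tilde A^*,\tilde B^*$ coprime.

Consider first $\theta=\theta^*$. The argument after \eqref{eq:span}, in the variable $\delta$, shows that the entries of the noise-free regressor span all the variables $(R(\delta)/\tilde A^{*2})u$ with $R\in\mathcal P_4$. This space contains the entries of $\hat\varphi_f$, by the first part of the proof of Lemma~\ref{lem:indep}. Hence $(M+\Delta)S^\top=E\{\hat\varphi_f\hat\varphi_f^\top\}=M(\theta^*)$ for some matrix $S$. So $M+\Delta$ is non-singular at $\theta^*$, and by continuity also nearby.

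For $\theta$ near $\theta^*$, the bijection provides a parameter $\theta^+$ with
\[
[A^+/A]=\tilde A^*/\tilde A,\qquad[B^+/A]=\tilde B^*/\tilde A .
\]
Under \eqref{eq:interp} we have $y_f-\varphi_f^\top\theta^+=[A^+/A]v$, so $F^{\rm int}(\theta)=\theta^+$. Moreover, $A^+\to A^*$ as $\tau\to\tau^*$. Comparing the coefficients of the partial fraction \eqref{eq:first} in the first equation gives
\[
(\tau^+-\tau)\,\frac{\tau-\overline{\tau^+}}{\tau-\bar\tau}
=(\kappa^*-\kappa)\,\frac{\kappa-\overline{\kappa^*}}{\kappa-\bar\kappa}.
\]
Both quotients tend to $1$ as $\tau\to\tau^*$. Therefore
\[
\tau^+-\tau^*=\big(1-\kappa'(\tau^*)+o(1)\big)(\tau-\tau^*).
\]
With $\lambda=-1/\tau^*$, we have, as $\mu\to0$,
\[
\kappa'(\tau^*)=\Big(\frac{\lambda/2}{\sinh(\lambda/2)}\Big)^2\to\Big(\frac{1.5}{\sin1.5}\Big)^2>2.25 .
\]
Thus $|1-\kappa'(\tau^*)|>1.25$ for small $\mu$. \qed
\end{pf*}

With \eqref{eq:interp}, Statement~3 therefore fails on an open set of $\theta_j$. Letting $j\to\infty$ does not repair it, since the asymptotic iteration cannot tend to $\theta^*$ unless some $A_j$ equals $A^*$ exactly.

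\section{Conclusion} \label{sec:conclusion}

Under the assumptions of~\cite{Pan2020}, and with the exact prefiltering used in its proof, the generic consistency of the SRIVC estimator follows from a geometric series, a Gram matrix and the identity~\eqref{eq:key}. The argument covers an overfitted denominator, and it gives asymptotic convergence in one step from almost every stable model. When the sampled output is interpolated, the asymptotic error obeys \eqref{eq:rec}, and the true parameter can repel the iteration even without aliasing. We have not determined whether $M+\Delta$ is generically non-singular for every system and input.

\section{Appendix} \label{sec:app}

Here $Q=(A^*)^2$, $\nu=\deg Q$, and the $w_i$ are defined by \eqref{eq:w}. The assumptions of Section~\ref{sec:main} remain in force.

\begin{lem} \label{lem:indep}
The random variables $w_0,\dots,w_{2n}$ are linearly independent.
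\end{lem}

\begin{pf*}{\textit{Proof of Lemma~\ref{lem:indep}.}}
Let $R\in\mathcal P_\nu$. For $t\ge0$, the ramp response of $R/Q$ is an affine function plus $\sum_\lambda h_\lambda(t)e^{\lambda t}$. The sum runs over the distinct zeros of $Q$, and $h_\lambda$ is a polynomial of degree less than the multiplicity of $\lambda$. By \eqref{eq:foh},
\[
g_k=\sum_\lambda\tilde h_\lambda(k)e^{\lambda k},\qquad k\ge1 .
\]
The polynomial $\tilde h_\lambda$ has the same degree as $h_\lambda$, because the leading coefficient is multiplied by $e^{-\lambda}(e^\lambda-1)^2\neq0$. Let $\tilde Q=\prod(1-e^\lambda q^{-1})$, with the zeros of $Q$ repeated according to multiplicity. Then $\tilde Q\,[R/Q]$ is a polynomial in $q^{-1}$ of degree at most $\nu$.

A linear relation among $w_0,\dots,w_{2n}$ reads
\[
\big([R/Q]+c(q^{-1})\big)u=0,
\]
with $\deg R<\nu$ and $\deg c\le2n-\nu$. By stationarity it holds at every instant. The polynomial $\tilde Q\,([R/Q]+c)$ has degree at most $2n$ and annihilates $u$, so it is zero by Assumption~\ref{as3}. Thus $[R/Q]=-c$, and $g_k=0$ for large $k$.

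The numbers $e^\lambda$ are distinct by Assumption~\ref{as7}, so the sequences $k^ie^{\lambda k}$ are linearly independent on every half-line. Hence all the $\tilde h_\lambda$, and with them all the $h_\lambda$, vanish. Then $R/(p^2Q)$ has no pole at a zero of $Q$, so $Q$ divides $R$. This gives $R=0$ and $c=0$. \qed
\end{pf*}

The second lemma is used only when $n>n^*$.

\begin{lem} \label{lem:fast}
Let $L\ge1$, $C_\epsilon=(1+\epsilon p)^L$ and $0\le i\le\nu+L$. There are $R_\epsilon\in\mathcal P_i$ such that $[R_\epsilon/(QC_\epsilon)]u(k)\to w_i$ in mean square as $\epsilon\downarrow0$.
\end{lem}

\begin{pf*}{\textit{Proof of Lemma~\ref{lem:fast}.}}
Let $G$ be $1$, $p$, or $p^i/Q$ with $i<\nu$, and let $z(t)$ be its response to the interpolated input. In mean square, $z$ is bounded and has a left limit at $k$. By dominated convergence,
\[
\Big[\frac G{C_\epsilon}\Big]u(k)=\int_0^\infty\frac{t^{L-1}e^{-t}}{(L-1)!}\,z(k-\epsilon t)\,dt\to z(k^-).
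\]
This settles $i<\nu$. It also gives $[1/C_\epsilon]u\to u$ and $[p/C_\epsilon]u\to(1-q^{-1})u$.

For $2\le s\le L$, consider, on $t\ge0$,
\[
\rho_\epsilon(t)=e^{-(t-s+1)/\epsilon}\;t^{L-s+1}\prod_{r=1}^{s-2}(t-r).
\]
Only the powers $t^{L-s+1},\dots,t^{L-1}$ occur, so the Laplace transform of $\rho_\epsilon$ lies in $\mathcal P_{s-2}/C_\epsilon$. Thus $\rho_\epsilon$ is the ramp response of some $G_\epsilon\in\mathcal P_s/C_\epsilon$. Its samples vanish at $0,\dots,s-2$, and the sample at $s-1$ is a constant $K>0$ independent of $\epsilon$. The absolute sum of the later samples tends to zero. By \eqref{eq:foh},
\[
[G_\epsilon]u\to Kq^{-(s-2)}(1-q^{-1})^2u .
\]
So for each $s=0,\dots,L$, filters from $\mathcal P_s/C_\epsilon$ produce in the limit a polynomial in $q^{-1}$ of degree exactly $s$, applied to $u$. A linear combination of the filters for $0,\dots,s$ then produces $u(k-s)=w_{\nu+s}$. Multiplying its numerator and denominator by $Q$ gives the required $R_\epsilon\in\mathcal P_{\nu+s}$. \qed
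\end{pf*}

\end{document}
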